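# Empirical Optimal Transport across a Low-Dimensional Interface: The Exact Error and the Selected Plan

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical optimal transport cost between two different measures is known to converge at least at the rate of the less complex one. We determine its error to first order. We consider costs under which all mass passes through a $d$-dimensional interface, while both measures may live on arbitrary Polish spaces. For $d\ge5$ and under a non-degeneracy condition, $n^{2/d}$ times the error converges almost surely to a constant. The measures enter this constant only through a density on the interface and the laws of two random $d\times d$ matrices.

Every $C^2$ cost has such an interface if one measure lives on a compact $d$-dimensional manifold. This yields the exact error between measures of different dimension, without regularity of densities or transport maps. The interface can also be smaller than both supports. For any two compactly supported densities on $\mathbb R^D$, $D\ge6$, that are strictly separated by a hyperplane, the error of the empirical $1$-Wasserstein distance is asymptotic to a positive multiple of $n^{-2/(D-1)}$. Optimal plans are far from unique in this problem. Nevertheless, the one-sample empirical plans converge almost surely to a deterministic plan, which is never induced by a map.

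## 1 Introduction

Optimal transport (OT) compares two probability measures through the cheapest way of moving one onto the other (Villani, 2009). For measures $\mu,\nu$ on Polish spaces $\mathcal X,\mathcal Y$ and a bounded continuous cost $c$, the OT cost is
$$T=T_c(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi,$$
where $\Pi(\mu,\nu)$ is the set of couplings. In statistics, at least one of the measures is seen only through data. If $\hat\mu_n,\hat\nu_n$ are the empirical measures of two independent i.i.d. samples, the usual estimators are
$$\hat T_n\in\{T_c(\hat\mu_n,\nu),\ T_c(\mu,\hat\nu_n),\ T_c(\hat\mu_n,\hat\nu_n)\}.\tag{1.1}$$
They overestimate $T$ on average, and in high dimension this bias dominates their fluctuations.

For $\mu=\nu$ on $\mathbb R^d$, the bias is the classical random matching cost. With $c=|x-y|^2$ and the uniform law on a cube of dimension $d\ge3$, it is asymptotic to $\beta_dn^{-2/d}$ (Barthe and Bordenave, 2013; Dereich et al., 2013; Goldman and Trevisan, 2021). For other densities, subadditivity gives upper and lower limits whose constants belong to different boundary conditions. These constants are compared by Huesmann and Wachtel (2026), and we claim no novelty for $\mu=\nu$.

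For different measures on $\mathbb R^d$, $d\ge5$, Chizat et al. (2020) and Manole and Niles-Weed (2024) obtained the rate $n^{-2/d}$ under smooth costs. Hundrieser, Staudt and Munk (2022) discovered that only one of the measures has to be $d$-dimensional. If $\mathcal X$ is a compact $d$-dimensional manifold and $c(\cdot,y)$ is uniformly $C^2$, then
$$\mathbb E|\hat T_n-T|\le Cn^{-2/d}\tag{1.2}$$
for every $\nu$ on every Polish space. They call this *lower complexity adaptation* (LCA). It extends to unbounded and entropic problems (Staudt and Hundrieser, 2023; Groppe and Hundrieser, 2023), and for $d\le3$ it leads to distributional limits (Hundrieser et al., 2024).

The bound (1.2) concerns the worst case. Its sharpness between different dimensions was shown for flat supports, where a projection reduces the problem to equal dimensions. It does not say what the error is for a given pair, how the complex measure affects it, or whether the smaller dimension is the relevant one. The closest exact result for different measures that we know of is due to Xu (2026), who expands the bias for regular planar densities and also observes that distance costs can change its order.

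This work answers these questions for costs of the form
$$c(x,y)=\min_{h\in\mathbb R^d}\ a(x,h)+b(y,h).\tag{1.3}$$
We call $\mathbb R^d$ the *interface*. Such costs are familiar from hedonic markets (Chiappori et al., 2010). We show that they include the $C^2$ setting of (1.2). They also include problems in which $d$ is smaller than the dimension of either measure.

**Example.** Let two densities on $\mathbb R^D$ lie on opposite sides of a horizontal hyperplane, and let $c=|x-y|$. Then (1.3) holds with the hyperplane as interface. If the densities have the same projection onto it, every plan that moves mass vertically is optimal. Matching two observations at vertical distance $t$ and small horizontal offset $z$ costs about $|z|^2/2t$ extra. Sampling thus creates a quadratic matching problem in dimension $D-1$, in which each point carries its height as a mark.

Our main result (Theorem 2.5) states that, under a non-degeneracy condition,
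$$n^{2/d}(\hat T_n-T)\longrightarrow\int_{\mathbb R^d}\rho(h)^{1-2/d}\,\beta(P_h,Q_h)\,dh\qquad\text{almost surely}.\tag{1.4}$$
Here $\rho$ is the density of the mass crossing the interface. The laws $P_h,Q_h$ describe two random matrices, which record how costly it is for the mass crossing at $h$ to deviate from $h$. The number $\beta(P,Q)$ is the cost per unit volume of a Poisson matching problem with these matrices as marks. The upper bound in (1.4) holds for all $\mu$ and $\nu$. There are three main consequences.

* **Different dimensions.** We obtain the exact constant in (1.2) (Theorem 3.2). For quadratic costs, this covers every compactly supported measure on a $C^2$ submanifold of $\mathbb R^D$ against every compactly supported density on $\mathbb R^D$. Raising the dimension of the complex measure can lower the error (Example 3.4).
* **Distance costs.** For separated densities on $\mathbb R^D$, the error is asymptotic to a positive multiple of $n^{-2/(D-1)}$ (Theorem 3.6). The results cited above give the upper bound $n^{-2/D}$.
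* **Selection of a plan.** Among the many optimal plans for distance costs, one-sample empirical OT selects a single one (Theorems 2.6 and 3.6). Strictly convex approximations of the cost lead to maps (Caffarelli et al., 2002). The plan selected by sampling gives no mass to the graph of any map.

The main difficulty is the lower bound in (1.4). For this we show that the marked matching problem is local: a matching that omits a small fraction of the points can be completed at small cost (Theorem 2.3). The reason is that adding one point changes the optimally unmatched mass by only one unit. The unmatched mass therefore fluctuates no more than white noise.

Section 2 develops the general theory, Section 3 applies it, and Section 4 discusses its limits. Appendix A proves the locality theorem.

## 2 Exact Asymptotics

Throughout, $d\ge5$ and one of the estimators (1.1) is fixed. The constants $\beta$ depend on this choice. We write $|\cdot|$ for the Euclidean norm, the volume of a set and the mass of a measure, and $A[z]=\langle Az,z\rangle$. For points of a Euclidean space, "almost every" refers to Lebesgue measure.

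We use Alexandrov's theorem in the following form (Villani, 2009, Theorem 14.25). At almost every point, a locally semi-concave function is *twice differentiable*: it has a second-order Taylor expansion, and its superdifferential has the corresponding first-order expansion.

### 2.1 Interfaces and Duality

**Assumption (Int).** The cost has the form (1.3) with continuous functions $a,b$ that are bounded from below and bounded at $h=0$. Both are $C^2$ in $h$ with Hessians at most $\kappa I$. Moreover, $a(x,h)+b(y,h)\to\infty$ as $|h|\to\infty$, uniformly in $(x,y)$.

The minimizers in (1.3) then lie in a fixed ball, and $c$ is bounded and continuous. By Kantorovich duality (Villani, 2009, Theorem 5.10), we can fix an optimal plan $\pi$ and bounded Borel potentials $\phi,\psi$ such that the *reduced cost*
$$s(x,y)=c(x,y)-\phi(x)-\psi(y)$$
is non-negative and vanishes $\pi$-almost surely. Let $(X,Y)\sim\pi$, and let $H$ be a measurably chosen minimizer in (1.3) for $(X,Y)$. Denote the law of $H$ by $\omega$, and the density of its absolutely continuous part by $\rho$. Set
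$$p(h)=\inf_x\,[a(x,h)-\phi(x)],\qquad q(h)=\inf_y\,[b(y,h)-\psi(y)],\qquad \gamma=p+q,$$
$$f_x(h)=a(x,h)-\phi(x)+q(h),\qquad g_y(h)=b(y,h)-\psi(y)+p(h),\qquad\Gamma=\{\gamma=0\}.$$
The functions $p-\frac\kappa2|\cdot|^2$ and $q-\frac\kappa2|\cdot|^2$ are finite and concave, and $\gamma$ is coercive.

**Lemma 2.1** (Reduced costs). *Under (Int), the following statements hold.*

(i) *$f_x,g_y\ge\gamma\ge0$ and $s(x,y)=\min_h(f_x+g_y-\gamma)(h)$. Almost surely, $f_X(H)=g_Y(H)=0$.*

(ii) *If $f_x(u)=0$, then $f_x\le\kappa|\cdot-u|^2$, and likewise for $g_y$ and $\gamma$. If also $g_y(v)=0$, then $s(x,y)\le\kappa|u-v|^2$.*

(iii) *The function $q$ is differentiable at every point of $\Gamma$, and $\nabla q$ is Lipschitz on $\Gamma$.*

(iv) *For almost every $h\in\Gamma$, we have $\gamma(h+z)=o(|z|^2)$.*

*Proof.* Claim (i) follows from $\phi+\psi\le c$ and $f_x+g_y-\gamma=a+b-\phi-\psi$. For (ii), the function $f_x-\kappa|\cdot|^2$ is concave, and a supergradient of $f_x$ at a minimum must vanish. The bound on $s$ follows by taking $h=v$ in (i).

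At $h\in\Gamma$, the supergradients of $p$ and $q$ must be opposite. Since $q\ge-p$, this gives
$$|q(h+z)-q(h)-\langle\nabla q(h),z\rangle|\le\kappa|z|^2/2.$$
The tangent functions at $h,h'\in\Gamma$ thus differ by at most $5\kappa|h-h'|^2/2$ on the ball of radius $|h-h'|$ around $h$, which proves (iii). Finally, $\gamma\le\kappa\operatorname{dist}(\cdot,\Gamma)^2$, so (iv) holds at every density point of $\Gamma$. ∎

If $p$ and $q$ are twice differentiable at $H$, there are matrices $0\le A,B\le\kappa I$ with
$$f_X(H+z)=A[z]+o(|z|^2),\qquad g_Y(H+z)=B[z]+o(|z|^2).\tag{2.1}$$
Otherwise put $A=B=0$. Let $P_h$ and $Q_h$ be the conditional laws of $A$ and $B$ given $H=h$. The two matrices combine through their *parallel sum* (Anderson and Duffin, 1969),
$$(A:B)[u-v]=\min_h\ A[h-u]+B[h-v].$$

We call $f_x$ *$j$-strict* at a zero $u$ if $f_x(u+z)\ge\min(|z|^2,1)/j$ for all $z$, and *strict* if this holds for some $j$. The same terms apply to $g_y$. When (2.1) holds, strictness means that the zero is unique and the matrix is invertible. If $f_x$ and $g_y$ are $j$-strict at $u$ and $v$, then Lemma 2.1(i) gives
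$$s(x,y)\ge\min_h\max\big(f_x(h),g_y(h)\big)\ge\min(|u-v|^2/4,\,1)/j.\tag{2.2}$$

### 2.2 The Local Problem

A *partial coupling* of finite measures $\xi$ (red) and $\zeta$ (blue) is a measure $m$ on the product space whose marginals are at most $\xi$ and $\zeta$. It is *maximal* if $|m|=\min(|\xi|,|\zeta|)$. For a bounded Borel cost $k\ge0$ and a penalty $K>0$, let
$$F(\xi,\zeta)=\min_{m\text{ maximal}}\int k\,dm,\qquad G^K(\xi,\zeta)=\min_m\int k\,dm+K(|\xi|-|m|).$$
One of the two measures will always be finitely supported. After adding dummy atoms, these are then semi-discrete transport problems with a finite-dimensional dual, so optima exist and the values are measurable.

Both values are Lipschitz in $(\xi,\zeta)$ for the total variation norm, with a constant depending only on $\sup k$ and $K$. To see this, trim an optimizer until it fits the new measures and, in the case of $F$, complete it arbitrarily.

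We also need the standard dyadic bound (cf. Dereich et al., 2013).

**Lemma 2.2** (Dyadic completion). *Let $\xi,\zeta$ be independent random measures with the same mean $\lambda$ on a cube of side $r$. Suppose each is a Poisson process, a restricted binomial process, or deterministic. Then maximal partial couplings in the $2^{id}$ dyadic subcubes extend to a maximal partial coupling in the cube, at an expected additional quadratic cost of at most*
$$C_d\,r^2|\lambda|^{1/2}2^{i(d/2-2)}.$$
*In particular, $\mathbb EF(\xi,\zeta)\le C_dr^2|\lambda|^{1-2/d}$ for the cost $|u-v|^2$.*

*Proof.* Merge the subcubes level by level, and match as much of the remaining mass as possible at each step. The mass left in a subcube $U$ is $|\xi(U)-\zeta(U)|$, with mean at most $(2\lambda(U))^{1/2}$. By Cauchy–Schwarz, the mass left at level $l$ has mean at most $(2^{ld+1}|\lambda|)^{1/2}$. In the next step it travels a squared distance of at most $dr^24^{1-l}$. Sum over $1\le l\le i$, using $d>4$. For the last claim, choose the largest $i$ with $2^{id}\le\max(|\lambda|,1)$ and couple arbitrarily within the subcubes. ∎

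A *marked model* consists of probability measures $P,Q$ on compact metric spaces of marks and an upper semi-continuous cost
$$k\big((u,\alpha),(v,\alpha')\big)=M(\alpha,\alpha')[u-v]+w(\alpha,\alpha'),\qquad 0\le M\le\kappa I,\quad0\le w\le1,$$
where $u,v\in\mathbb R^d$ and $\kappa$ is any constant. If the estimator samples $\mu$, let $\xi$ be a Poisson process with intensity $\mathrm{Leb}\otimes P$. Otherwise let $\xi=\mathrm{Leb}\otimes P$. Define $\zeta$ independently in the same way from $\nu$ and $Q$. Restricting both to a cube of side $L$, put
$$F_L=L^{-d}\,\mathbb EF(\xi,\zeta),\qquad G_L^K=L^{-d}\,\mathbb EG^K(\xi,\zeta).$$
Lemma 2.2 gives $F_L\le C_d\kappa+1$.

**Theorem 2.3** (Locality). *In every marked model, the limit $\beta=\lim_{L\to\infty}F_L$ exists. There is $C=C(d,\kappa)$ such that, for all $K>0$,*
$$\beta-CK^{-(d-2)/4}\le\inf_{L>0}G^K_L\le\limsup_{L\to\infty}G^K_L\le\beta.\tag{2.3}$$

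The proof is in Appendix A. For $w=0$, we write $\beta(P,Q)$ if the marks are positive semi-definite matrices and $M=A:B$. We write $\beta(\Sigma)$ if only the blue points are marked, by a matrix $S\sim\Sigma$, and $M=S$. Finally, $\beta_d=\beta(\delta_I)$ and $\underline\beta_d=\frac d{d+2}|B_1|^{-2/d}$, where $B_1$ is the unit ball.

**Proposition 2.4** (Properties of the constant). *Let $w=0$.*

(i) *For invertible $J$, replacing $M$ by $J^\top MJ$ multiplies $\beta$ by $|\det J|^{2/d}$.*

(ii) *$\beta\le\beta_d\det\big(\iint M\,dP\,dQ\big)^{1/d}$.*

(iii) *$\beta(\Sigma)\ge\underline\beta_d\int\det(S)^{1/d}d\Sigma$. Also, $\beta(P,Q)>0$ if $P$ and $Q$ are concentrated on invertible matrices.*

(iv) *$\beta(\sum_i\theta_i\Sigma_i)\le\sum_i\theta_i^{1-2/d}\beta(\Sigma_i)$ for finite mixtures.*

*Proof.* (i) By homogeneity, assume $|\det J|=1$. The new problem in a cube $V$ is the old problem in $JV$. The functional $G^K$ is subadditive, and its mean is at most $K$ times the volume. As $V$ grows, cubes of side $L$ fill $JV$ up to a vanishing fraction. Thus (2.3) shows that the new constant is at most the old one. Applying this to $J^{-1}$ gives equality.

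(ii) A coupling chosen without looking at the marks has expected cost $\int\bar M[u-v]\,dm$, where $\bar M$ is the mean of $M$. Apply (i) to $\bar M+\delta I$ and let $\delta\to0$.

(iii) By (2.3), there are random partial couplings $m$ in growing cubes with $L^{-d}\mathbb E|m|\to1$ and $L^{-d}\mathbb E\int k\,dm\le\beta+o(1)$. Step 1 of Appendix A provides measurable choices. One side is a counting measure, so $m\le\xi\otimes\zeta$. Hence, under $L^{-d}\mathbb Em$, the triple $(u-v,\alpha,\alpha')$ has density at most one with respect to $\mathrm{Leb}\otimes P\otimes Q$.

Let $\vartheta$ be the resulting density of the marks. Among densities bounded by one and of given mass, the indicator of an ellipsoid minimizes the integral of a positive definite quadratic form. Therefore
$$L^{-d}\,\mathbb E\int k\,dm\ge\underline\beta_d\iint\vartheta^{1+2/d}\det(M)^{1/d}\,dP\,dQ.$$
The measure $\vartheta\,dP\,dQ$ is a partial coupling of $P$ and $Q$ whose mass tends to one. With only blue marks, $\vartheta\le1$ and $\vartheta\to1$ in $L^1$, which gives the first claim. For the second, choose $\delta>0$ such that $\{A\ge\delta I\}$ and $\{B\ge\delta I\}$ each have probability at least $3/4$. On their product, $M\ge\delta I/2$ and $\vartheta$ has integral at least $1/2-o(1)$. Jensen's inequality concludes.

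(iv) Split both colours into components of intensity $\theta_i$. Use the subadditivity of $G^K$, rescale each component to unit intensity, and apply (2.3). ∎

### 2.3 The Limit of the Cost

For a Borel set $\mathcal R\subset\mathbb R^d$, define
$$\Lambda(\mathcal R)=\int_{\mathcal R}\rho(h)^{1-2/d}\beta(P_h,Q_h)\,dh,\qquad\Lambda=\Lambda(\mathbb R^d)<\infty.$$

**Theorem 2.5** (Exact error). *Assume (Int). For all $\mu$ and $\nu$, almost surely,*
$$\limsup_{n\to\infty}n^{2/d}(\hat T_n-T)\le\Lambda.$$
*Suppose that $g_Y$ is almost surely strict at $H$, and that $f_X$ is almost surely strict at $H$ on the event $\{H\in\mathcal R\}$. Then, almost surely,*
$$\liminf_{n\to\infty}n^{2/d}(\hat T_n-T)\ge\Lambda(\mathcal R).$$
*If in addition $\Lambda(\mathcal R)=\Lambda$, then $n^{2/d}(\hat T_n-T)\to\Lambda$ almost surely and in $L^1$.*

The proof matches observations according to their crossing points. Kato and Wang (2026) use midpoints in a similar way to obtain rates.

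*Proof.* For use in Section 2.4, we allow a small perturbation of the cost. Let $w(x,y)\in[0,1]$ depend only on the cells of $x$ and $y$ in two finite Borel partitions. Assume that $w=0$ or that $\omega$ is absolutely continuous. Let $\hat T_n(w)$ be the estimator for the cost $c+n^{-2/d}w$.

For $\rho(h)>0$, let $\mathfrak m_h$ be the marked model with cost
$$\rho(h)^{-2/d}(A:B)[u-v]+w.$$
Its marks have the conditional laws of $(A,\text{cell of }X)$ and $(B,\text{cell of }Y)$ given $H=h$. We prove the theorem for $\hat T_n(w)-T$, with integrand $\rho(h)\beta(\mathfrak m_h)$. The discretization in Appendix A shows that this integrand is measurable. The stated result is the case $w=0$.

*Step 1: Reduction to the mean.* One observation changes $\hat T_n(w)$ by $O(1/n)$. By the bounded differences inequality, its deviation from its mean is $O(\sqrt{\log n/n})=o(n^{-2/d})$, almost surely and in $L^1$. It therefore suffices to treat expectations.

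If $\mu$ is sampled, let $\xi_n$ be the counting measure of $n$ independent copies of $(H,X)$. Otherwise let it be $n$ times their law. Define $\zeta_n$ independently from $(H,Y)$. We write $(u,x)$ for red and $(v,y)$ for blue points, so that $f_x(u)=g_y(v)=0$.

Let $Z_n$ be the OT cost between $\xi_n$ and $\zeta_n$ for $k_n=n^{2/d}s+w$. The positions $u,v$ do not affect this cost, and the empirical means of the potentials are unbiased. Hence
$$n^{2/d}\big(\mathbb E\hat T_n(w)-T\big)=\mathbb EZ_n/n.$$

*Step 2: Blow-up.* Fix $L\in\mathbb N$ and partition $\mathbb R^d$ into cubes of side $\ell=Ln^{-1/d}$. Let $U_n(h)$ be the cube containing $h$, and put $\rho_n(h)=\omega(U_n(h))/\ell^d$. Write $F_U$ and $G^K_U$ for the two functionals with cost $k_n$, applied to the points with position in $U$. Within a cube, $k_n\le\kappa dL^2+1$.

Give each point a measurable *type* from a countable set. Apply Lebesgue's differentiation theorem to $\omega$ and to its part of each type. For almost every $h$ we have $\rho_n(h)\to\rho(h)$. If $\rho(h)>0$, dilate $U_n(h)$ by $(n\rho(h))^{1/d}$ onto a cube of side
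$$L'=L\rho(h)^{1/d}.$$
For each colour, the mean measure of position and type then converges in total variation to the product of Lebesgue measure and the conditional law of the type given $H=h$. Indeed, this holds type by type, and the total masses converge.

Since $n\omega(U_n(h))^2\to0$, Poisson approximation couples a sampled side to the limiting Poisson process so that they agree with probability tending to one. Their masses have bounded second moments, so the expected total variation distance between the configurations tends to zero.

By the Lipschitz property of $F$ and $G^K$, we can now proceed as follows. We discard all but finitely many types, compare $k_n$ with a bounded cost that depends only on positions and types, let $n\to\infty$, and finally let the finite set of types increase.

*Step 3: Upper bound.* Use an optimizer of $F_U$ in each cube. Complete these by Lemma 2.2 in a cube of bounded side that contains the support of $\omega$. By Lemma 2.1(ii), the term $n^{2/d}s$ contributes
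$$O\big(n^{2/d}\sqrt n\,\ell^{2-d/2}\big)=O(nL^{2-d/2})$$
to the expected cost of the completion. The term $w$ contributes at most the completed mass, whose mean is $O(nL^{-d/2})$. Thus, with $C$ independent of $L$,
$$\mathbb EZ_n/n\le\int\Phi_n(h)\,dh+CL^{2-d/2},\qquad\Phi_n(h)=L^{-d}\,\mathbb EF_{U_n(h)}.\tag{2.4}$$
Lemma 2.2 also gives $\Phi_n\le C\rho_n^{1-2/d}+\|w\|_\infty\rho_n$. The first term is bounded in $L^{d/(d-2)}$, and $\rho_n\to\rho$ in $L^1$ if $w\ne0$. So the $\Phi_n$ are uniformly integrable on a bounded set. They tend to zero almost everywhere on $\{\rho=0\}$.

Fix $\varepsilon>0$. Let the type of a red point consist of its cell, a rational matrix $\hat A$ and an integer $i$ such that
$$A+\varepsilon I\le\hat A\le A+2\varepsilon I,\qquad f_x(u+z)\le\hat A[z]\quad\text{for }|z|\le1/i.$$
Points at which (2.1) is unavailable receive one extra type, which has conditional probability zero for almost every $h$. Treat blue points likewise.

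For $u,v$ in one cube, the minimizer defining $(\hat A:\hat B)[u-v]$ lies within $O(\ell)$ of both. For finitely many types and large $n$, Lemma 2.1(i) therefore gives $s(x,y)\le(\hat A:\hat B)[u-v]$. By Step 2, $\limsup_n\Phi_n(h)$ is at most $\rho(h)F_{L'}$ in the model $\mathfrak m_h$ with $A,B$ replaced by $A+2\varepsilon I$ and $B+2\varepsilon I$.

As $\varepsilon\downarrow0$, these costs decrease to the cost of $\mathfrak m_h$. Exchanging two infima shows that the optimal values do too. Hence
$$\limsup_n\Phi_n(h)\le\rho(h)F_{L'}(\mathfrak m_h)\le C\rho(h)^{1-2/d}+\rho(h).$$
Insert this into (2.4) and let $L\to\infty$. Theorem 2.3 and dominated convergence give the upper bound.

*Step 4: Lower bound in one cube.* We claim that, for almost every $h\in\mathcal R$ with $\rho(h)>0$,
$$\liminf_nL^{-d}\,\mathbb EG^K_{U_n(h)}\ge\rho(h)\,G^K_{L'}(\mathfrak m_h).\tag{2.5}$$
Now let the type of a strict red point consist of its cell, a rational matrix $\check A$ and an integer $i$ such that the point is $i$-strict and
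$$(1-\varepsilon)A\le\check A\le(1-\varepsilon/2)A,\qquad f_x(u+z)\ge\check A[z]\quad\text{for }|z|\le1/i.$$
Treat blue points likewise. The remaining points have conditional probability zero for almost every such $h$.

Take two points of $U_n(h)$ with types in a fixed finite set, and let $h'$ attain the minimum in Lemma 2.1(i). Then $f_x(h')\le s(x,y)\le\kappa d\ell^2$, so strictness gives $|h'-h|=O(\ell)$. By Lemma 2.1(iv), $\gamma(h')=o(\ell^2)$. Uniformly over such pairs,
$$s(x,y)\ge(\check A:\check B)[u-v]-o(\ell^2).$$
Since $\check A:\check B\ge(1-\varepsilon)(A:B)$, Step 2 and $\varepsilon\to0$ prove (2.5).

*Step 5: Mass that leaves its cube.* Fix $j$ and put $r=2\sqrt{jK}$. Let $b_U$ be the red mass in $U$ that is not $j$-strict or lies within $rn^{-1/d}$ of $\partial U$. By (2.2), for large $n$, any other red point of $U$ pays at least $K$ when matched to a $j$-strict blue point outside $U$. Restricting an optimizer of $Z_n$ to the cubes therefore gives
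$$\sum_U\big(G^K_U-Kb_U\big)_+\le Z_n+K\,\zeta_n(\text{not }j\text{-strict}).$$
By Step 2, for almost every $h$,
$$\limsup_nL^{-d}\,\mathbb Eb_{U_n(h)}\le\rho(h)\big[\mathbb P(f_X\text{ not }j\text{-strict}\mid H=h)+2dr/L\big].$$
Fatou's lemma, (2.5) and (2.3) now yield
$$\liminf_n\frac{\mathbb EZ_n}n\ge\int_{\mathcal R}\rho(h)\big(\beta(\mathfrak m_h)-C_hK^{-(d-2)/4}\big)_+dh-K\Big(\eta_j+\frac{2dr}L\Big).$$
Here $C_h$ depends only on $d$, $\kappa$ and $\rho(h)$, and
$$\eta_j=\mathbb P(g_Y\text{ not }j\text{-strict})+\mathbb P(H\in\mathcal R,\ f_X\text{ not }j\text{-strict})\longrightarrow0.$$
Let $L\to\infty$, then $j\to\infty$, and then $K\to\infty$. ∎

### 2.4 The Limit of the Plan

Suppose both $f_X$ and $g_Y$ are almost surely strict. Then $H=u(X)=v(Y)$ for Borel maps $u,v$. By Lemma 2.1 and (2.2), a coupling is optimal exactly when it is concentrated on $\{u(x)=v(y)\}$. Thus the conditional laws $\mu_h,\nu_h$ of $X,Y$ given $H=h$ can be coupled arbitrarily. One optimal plan is
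$$\pi_0=\int\mu_h\otimes\nu_h\,d\omega(h).$$
Let $\hat\pi_n$ be any measurably chosen optimal plan for $\hat T_n$.

**Theorem 2.6** (Selection). *Assume (Int), let $\omega$ be absolutely continuous, and let $f_X,g_Y$ be almost surely strict at $H$.*

(i) *Every weak limit point of $\mathbb E\hat\pi_n$ is absolutely continuous with respect to $\pi_0$.*

(ii) *For each one-sample estimator, there is a deterministic optimal plan $\pi^*\ll\pi_0$ such that $\hat\pi_n\to\pi^*$ weakly, almost surely.*

*Proof.* (i) The atoms of a sampled side have mass at least $1/n$. Hence $\hat\pi_n$ is at most $n$ times the product of its marginals, and $\mathbb E\hat\pi_n\le n\,\mu\otimes\nu$.

Let $\mathcal E_{n,j}$ consist of the pairs of $j$-strict points with $\rho(u(x))\le j$ and $|u(x)-v(y)|\le jn^{-1/d}$. Since $\int s\,d\mathbb E\hat\pi_n=O(n^{-2/d})$, inequality (2.2) shows that $\limsup_n\mathbb E\hat\pi_n(\mathcal E_{n,j}^c)\to0$ as $j\to\infty$. For Borel sets $E,E'$,
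$$\mathbb E\hat\pi_n\big(\mathcal E_{n,j}\cap(E\times E')\big)\le jn\iint_{|u-v|\le jn^{-1/d}}\mu_u(E)\,\nu_v(E')\,\rho(v)\,dv\,du\longrightarrow j^{d+1}|B_1|\,\pi_0(E\times E').$$
For measures with marginals at most $\mu$ and $\nu$, weak convergence implies convergence on all Borel rectangles. So every limit point of the restrictions to $\mathcal E_{n,j}$ is at most $j^{d+1}|B_1|\pi_0$. Let $j\to\infty$.

(ii) By symmetry, assume that only $\nu$ is sampled. Let $w=\mathbf 1_{E\times E'}$. For $|t|\le1$, let $\beta_h(t)$ be the constant of $\mathfrak m_h$ with perturbation $tw$. Negative $t$ are covered by writing $tw=|t|(1-w)-|t|$. The function $\beta_h$ is concave and $1$-Lipschitz. The proof of Theorem 2.5 gives, almost surely for all rational $t$,
$$n^{2/d}\big(\hat T_n(tw)-T\big)\longrightarrow\Lambda_w(t)=\int\rho(h)\beta_h(t)\,dh.\tag{2.6}$$

We show that $\beta_h$ is differentiable at zero for $\omega$-almost every $h$. The argument is a finite-volume relative of the uniqueness proof of Huesmann and Sturm (2013). In a cube of side $L$, let $k$ be the unperturbed cost and $F(t)$ the optimal value for $k+tw$. Balance the masses with a dummy atom of zero cost. Let $m,m'$ be optimal for $0$ and $t$, glue them along the red side, and let $\mathcal D_t$ be the non-dummy red mass with two different partners. Then
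$$0\le F(0)+t\int w\,dm-F(t)\le|t|\,\mathcal D_t.\tag{2.7}$$

Subtract optimal potentials from $k$. The resulting slack is non-negative, vanishes under $m$, and has integral at most $|t|L^d$ under $m'$. Given $R,\delta>0$, split $\mathcal D_t$ into four parts.

* One partner is the dummy. This part has mean $O(L^{d/2})$.
* One partner is farther away than $R$. Since $A:B\ge\theta I/2$ when $A,B\ge\theta I$, this part has mean at most $2L^d[P_h(A\not\ge\theta I)+Q_h(B\not\ge\theta I)+C_h/(\theta R^2)]$ for any $\theta>0$.
* The slack under $m'$ exceeds $\delta$. This part is at most $|t|L^d/\delta$.
* The partners are distinct blue points $z,z'$ within distance $R$, and $k(\cdot,z)-k(\cdot,z')$ lies within $\delta$ of the difference of their potentials.

Consider the last part for fixed marks and distinct blue positions. The difference $k(\cdot,z)-k(\cdot,z')$ is a non-constant polynomial in the red position, because the matrices are invertible. On a ball of radius $R$, the volume on which it lies in an interval of length $2\delta$ tends to zero with $\delta$, uniformly over the interval. The Mecke formula for pairs of Poisson points and dominated convergence bound the mean of this part by $L^d\,o_\delta(1)$, uniformly in $L$ and $t$.

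Add (2.7) for $t$ and $-t$, take expectations, and divide by $|t|L^d$. Let $L\to\infty$, $t\to0$, $\delta\to0$, $R\to\infty$ and $\theta\to0$, in this order. We obtain
$$2\beta_h(0)-\beta_h(t)-\beta_h(-t)=o(|t|).$$
By concavity, $\beta_h$ is differentiable at zero. By dominated convergence, so is $\Lambda_w$.

Using $\hat\pi_n$ in the perturbed problem gives $n^{2/d}(\hat T_n(tw)-\hat T_n)\le t\,\hat\pi_n(E\times E')$. With (2.6) for both signs of $t$, this implies
$$\hat\pi_n(E\times E')\longrightarrow\Lambda_w'(0)\qquad\text{almost surely}.$$
Let $E,E'$ range over countable generating algebras of continuity sets for $\mu,\nu$. Almost surely, the sequence $\hat\pi_n$ is tight and its limit points couple $\mu$ and $\nu$. They all take the same deterministic values on these rectangles, so they equal one plan $\pi^*$. It is optimal since $\hat T_n\to T$, and $\pi^*\ll\pi_0$ by (i). ∎

## 3 Applications and Examples

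Strictness refers to the unknown potentials. The next lemma derives it from absolute continuity and a condition on the cost alone.

**Lemma 3.1** (Quadratic growth). *Let $O\subset\mathbb R^D$ be open, $Z$ a compact metric space, and $e:O\times Z\to\mathbb R$ continuous. Suppose $e(\cdot,z)$ is $C^2$, with derivatives locally bounded uniformly in $z$. Suppose that for almost every $y$ there is $\tau(y)>0$ with*
$$|\nabla_ye(y,z)-\nabla_ye(y,z')|\ge\tau(y)\operatorname{dist}(z,z')\qquad\text{for all }z,z'.$$
*Then, for almost every $y$, there are $z_0$ and $\lambda>0$ such that $e(y,z)\ge e(y,z_0)+\lambda\operatorname{dist}(z,z_0)^2$ on $Z$.*

*Proof.* The function $\Psi=\min_ze(\cdot,z)$ is locally semi-concave. Let $y$ be a point where it is twice differentiable. Expanding $\Psi(y+v)\le e(y+v,z)$ gives, for small $v$ and all $z$,
$$e(y,z)-\Psi(y)\ge\langle\nabla\Psi(y)-\nabla_ye(y,z),v\rangle-C_y|v|^2.$$
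Take $v=t(\nabla\Psi(y)-\nabla_ye(y,z))$ with a small $t>0$ independent of $z$. The right side is then at least $\frac t2|\nabla\Psi(y)-\nabla_ye(y,z)|^2$. At a minimizer $z_0$, this forces $\nabla\Psi(y)=\nabla_ye(y,z_0)$, and the claim follows. ∎

### 3.1 Measures of Different Dimension

**Assumption (C2).** The space $\mathcal X$ is a compact subset of a $d$-dimensional $C^2$ manifold $\mathcal M$, and $c$ is continuous on $\mathcal M\times\mathcal Y$. In each chart, $c(\cdot,y)$ is $C^2$, and its derivatives of order zero to two are locally bounded uniformly in $y$.

Choose the potentials with $\phi=\inf_y[c(\cdot,y)-\psi(y)]$. This formula defines a locally semi-concave function on $\mathcal M$. In a chart, let $\rho_\mu$ be the density of the absolutely continuous part of $\mu$. For almost every $x$, let $\Sigma_x$ be the conditional law, given $X=x$, of
$$S=\tfrac12\nabla_x^2s(x,Y)\ge0.$$
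By Proposition 2.4(i), the integral
$$\Lambda=\int_{\mathcal X}\rho_\mu(x)^{1-2/d}\,\beta(\Sigma_x)\,dx\tag{3.1}$$
does not depend on the charts. Below, $\operatorname{dist}$ is any metric that is locally bi-Lipschitz to the charts.

**Theorem 3.2** (Exact LCA). *Assume (C2). For all $\mu$ and $\nu$, almost surely $\limsup_nn^{2/d}(\hat T_n-T)\le\Lambda$. Suppose that for $\pi$-almost every $(x,y)$ there is $\lambda>0$ with*
$$s(x',y)\ge\lambda\operatorname{dist}(x',x)^2\qquad\text{for all }x'\in\mathcal X.\tag{3.2}$$
*Then $n^{2/d}(\hat T_n-T)\to\Lambda$ almost surely and in $L^1$. In this case, $\Lambda>0$ if and only if $\mu$ is not singular on $\mathcal M$.*

The interface in the proof is Minty's parametrization, which was used for OT by McCann et al. (2012) and for regularized OT by Carlier et al. (2023).

*Proof.* Cover $\mathcal X$ by the interiors of finitely many small closed coordinate balls with $\mu$-null boundaries. Remove from each ball the interiors of the preceding ones. This splits $\mathcal X$ into compact pieces, and $\mu$-almost every point lies in exactly one. Place their chart images far apart in $\mathbb R^d$, and extend the cost with smooth cutoffs that equal one near the pieces. This preserves the OT costs, (3.1) and (3.2). After scaling, we may assume that $\mathcal X\subset\mathbb R^d$ and that $|c|\le1$ and $\|\nabla_x^2c\|\le1$ on $\mathbb R^d\times\mathcal Y$.

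*The interface.* Set
$$a(x,h)=|x-h|^2,\qquad b(y,h)=\max_{z\in\mathbb R^d}\ c(z,y)-|z-h|^2.$$
Then $b$ is bounded and continuous. Moreover, $b(y,h)+|h|^2$ is the Legendre transform, evaluated at $2h$, of the uniformly convex function $|\cdot|^2-c(\cdot,y)$. Legendre duality shows that (Int) holds with $\kappa=2$, and that the unique minimizer in (1.3) is
$$h(x,y)=x-\tfrac12\nabla_xc(x,y).$$
It also gives $\frac12\nabla_h^2(a+b)\ge\frac23I$ everywhere and, at $h(x,y)$,
$$\tfrac12\nabla_h^2(a+b)=\big(I-\tfrac12\nabla_x^2c(x,y)\big)^{-1}.\tag{3.3}$$

*Change of variables.* For $h\in\Gamma$, the infimum defining $p(h)$ is attained. The first-order condition shows that the only $x$ with $f_x(h)=0$ is
$$\mathsf x(h)=h+\tfrac12\nabla q(h).$$
So $X=\mathsf x(H)$. The map $\mathsf x$ is Lipschitz on $\Gamma$, and for almost every $h\in\Gamma$ its derivative is $J=I+\frac12\nabla^2q(h)=A$.

Let $E$ be the set of points of $\mathsf x(\Gamma)$ at which $\phi$ is twice differentiable, and put $\Gamma_1=\mathsf x^{-1}(E)$. We have $\phi\le|\cdot-h|^2+q(h)$, with equality at $\mathsf x(h)$. Hence $\mathsf x:\Gamma_1\to E$ is bijective, with inverse $x\mapsto x-\frac12\nabla\phi(x)$. This inverse is pointwise Lipschitz on $E$, so both maps preserve null sets. By the area formula, almost everywhere on $\Gamma_1$,
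$$\det J>0,\qquad J^{-1}=I-\tfrac12\nabla^2\phi(\mathsf x),\qquad\rho=\rho_\mu(\mathsf x)\det J.$$
The image of $\Gamma\setminus\Gamma_1$ is null, so $\det J=0$ almost everywhere on that set. There $\beta(P_h,Q_h)=0$, by Proposition 2.4(ii) and $J:B\le J$.

By Lemma 2.1(iv), $A+B$ equals the matrix (3.3) for almost every $h$. On $\Gamma_1$ we obtain
$$A:B=A-A(A+B)^{-1}A=J\big(J^{-1}-I+\tfrac12\nabla_x^2c\big)J=JSJ.$$
Thus $\beta(P_h,Q_h)=(\det J)^{2/d}\beta(\Sigma_{\mathsf x(h)})$. The area formula now identifies the constant of Theorem 2.5 with (3.1).

*Strictness.* Let $\mathcal R$ consist of the points of $\Gamma_1$ at which $p,q$ are twice differentiable and $J$ is invertible. Then $\Lambda(\mathcal R)=\Lambda$. For $h\in\mathcal R$, the function $f_{\mathsf x(h)}$ has a unique non-degenerate zero, so it is strict. Under (3.2),
$$g_Y(h')\ge\min_{x'\in\mathcal X}\ \tfrac23|h'-h(x',Y)|^2+\lambda|x'-X|^2.$$
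Since $h(\cdot,Y)$ is Lipschitz, $g_Y$ is strict at $H$. Theorem 2.5 gives the limit. Finally, (3.2) makes $S$ invertible at almost every density point of $\mathcal X$, so the last claim follows from Proposition 2.4(iii). ∎

**Example 3.3** (Wasserstein costs). Let $\mu$ be any compactly supported measure on an embedded $d$-dimensional $C^2$ submanifold of $\mathbb R^D$, with $d<D$. Let $\nu$ have any compactly supported density, and let $c=|x-y|^r$ with $r\ge2$. For $y\notin\mathcal X$, the map $x\mapsto\nabla_yc(x,y)$ is bi-Lipschitz on $\mathcal X$. Lemma 3.1 with $e(y,x)=c(x,y)-\phi(x)$ gives (3.2). So the rate (1.2) is attained by *every* such pair with non-singular $\mu$, and by no other such pair.

For $r=2$, the argument also applies when $d=D$. The uniform law on the unit cube then identifies $\beta_d$ with the classical matching constant.

**Example 3.4** (Spheres). Hundrieser et al. (2022) simulate the uniform laws on $\mathbb S^d\subset\mathbb S^D$ under quadratic costs. Let $\mathfrak p$ project onto the span of $\mathbb S^d$, and put $R=|\mathfrak pY|$. The potentials $\phi=0$ and $\psi(y)=2-2|\mathfrak py|$ are optimal, and
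$$s(x,Y)=R\,|x-\mathfrak pY/R|^2.$$
Hence (3.2) holds, $S=RI$, and $\Lambda=|\mathbb S^d|^{2/d}\beta(\operatorname{Law}(RI))$. By Proposition 2.4,
$$\underline\beta_d\,\mathbb ER\le|\mathbb S^d|^{-2/d}\Lambda\le\beta_d\,\mathbb ER.$$
For $D>d$, we have $R^2\sim\mathrm{Beta}(\frac{d+1}2,\frac{D-d}2)$. So the constant decays like $D^{-1/2}$ as the complex measure becomes more complex.

**Remark 3.5** (Sharpness of the statement). The law $\Sigma_x$ cannot be replaced by its mean. Every compactly supported law on positive definite matrices occurs, with $y=(z,S)$ and $c=S[x-z]$. If $\Sigma$ is uniform on the matrices $e_ie_i^\top+\delta I$, then $\beta(\Sigma)\to0$ as $\delta\to0$ by Proposition 2.4(iv), although the mean stays above $I/d$.

Condition (3.2) cannot be dropped either. Let $\mu$ be uniform on two copies of the unit cube, let $\nu$ be uniform on one, and let the quadratic cost ignore the copy. The limit is $\beta_d$, whereas (3.1) equals $2^{2/d}\beta_d$.

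### 3.2 Optimal Transport under Distance Costs

**Theorem 3.6** (Distance costs). *Let $D\ge6$ and $c=|x-y|$. Let $\mu,\nu$ be absolutely continuous on $\mathbb R^D$, with compact supports whose convex hulls are disjoint. Then there is $\Lambda\in(0,\infty)$, given by (1.4) on a separating hyperplane, such that*
$$n^{2/(D-1)}\big(\hat T_n-W_1(\mu,\nu)\big)\longrightarrow\Lambda\qquad\text{almost surely and in }L^1.$$
*For each one-sample estimator, the plans $\hat\pi_n$ converge weakly, almost surely, to a deterministic optimal plan. This plan gives zero mass to the graph of every Borel map. In the two-sample case, so does every limit point of $\mathbb E\hat\pi_n$.*

*Proof.* Put $d=D-1$ and choose coordinates in which the supports $\mathcal X$ and $\mathcal Y$ lie strictly below and above $\mathbb R^d\times\{0\}$. Assumption (Int) holds with
$$a(x,h)=|x-(h,0)|,\qquad b(y,h)=|y-(h,0)|.$$
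For $y$ above the hyperplane, $h\mapsto\nabla_yb(y,h)$ is bi-Lipschitz on every ball. Apply Lemma 3.1 to $b+p$ on a ball outside which $\gamma\ge1$. It shows that $g_Y$ is almost surely strict. The same argument applies to $f_X$.

The first-order conditions for $f_X$ and $g_Y$ show that $X$ and $Y$ lie on the line
$$t\mapsto\Theta(H,t),\qquad\Theta(h,t)=(h,0)+t\Big(-\nabla q(h),\sqrt{1-|\nabla q(h)|^2}\Big),$$
and that $|\nabla q(H)|<1$. By Lemma 2.1(iii), $\Theta$ is locally Lipschitz on $\{h\in\Gamma:|\nabla q(h)|<1\}\times\mathbb R$. It therefore maps null sets to null sets.

Applied to $N\times\mathbb R$ for null sets $N$, this shows that $\omega$ is absolutely continuous. The set $\{(h,t):\nu_h(\{\Theta(h,t)\})>0\}$ has countable sections, so it is null as well. Its image is thus $\nu$-null, and $\nu_h$ has no atoms for $\omega$-almost every $h$. Consequently $\pi_0$ gives zero mass to every graph. The claims follow from Theorem 2.5, Proposition 2.4(iii) and Theorem 2.6. ∎

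In the example of the introduction, $\rho$ is the density of the common projection. Points at distances $t$ and $t'$ from the hyperplane have $A=I/2t$ and $B=I/2t'$, so that $A:B=I/(2(t+t'))$.

### 3.3 Adaptive Bias Removal

An exact first-order term can be removed without knowing the interface, its dimension or the constant. The following estimator is Aitken's extrapolation.

**Corollary 3.7** (Extrapolation). *Suppose $n^{2/d}(\hat T_n-T)\to\Lambda>0$ almost surely, as in Theorems 3.2 and 3.6. Put $\Delta_n=\hat T_n-\hat T_{2n}$. Then, almost surely,*
$$\frac2{\log_2(\Delta_n/\Delta_{2n})}\longrightarrow d,\qquad\hat T_{4n}-\frac{\Delta_{2n}^2}{\Delta_n-\Delta_{2n}}=T+o(n^{-2/d}).$$

*Proof.* With $\theta=2^{-2/d}$, we have $\Delta_n\sim(1-\theta)\Lambda n^{-2/d}$ and $\Delta_{2n}\sim\theta\Delta_n$. The subtracted term and $\hat T_{4n}-T$ are both asymptotic to $\theta^2\Lambda n^{-2/d}$. ∎

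## 4 Discussion

For the costs considered here, the error of empirical OT arises from a matching problem on the interface. All remaining features of the observations act as marks. This gives a primal explanation of LCA on curved supports, and it shows that the smaller of the two dimensions need not determine the rate.

Several questions remain open. Our proof needs $d\ge5$, so that the dyadic sum is dominated by small scales and the bias dominates the fluctuations. Like the classical constant $\beta_d$, the constant $\beta(P,Q)$ is characterized as a limit and bounded, but not evaluated. Without strictness we prove only the upper bound. For distance costs, we do not treat overlapping supports. Finally, the convergence of plans uses that near-ties are rare when one side is continuous, and we have not proved it for the two-sample estimator.

## A Proof of the Locality Theorem

We average stable partial couplings over a sliding window and then complete the result. The completion uses heat smoothing as in Ambrosio et al. (2019), and a small reserve of mass as in Goldman and Trevisan (2021). The additional ingredient is the control of the unmatched mass in Steps 1 to 3.

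Fix $L,K,\delta>0$. Constants $C$ depend only on $d$ and $\kappa$. Constants in $O(\cdot)$ may depend on everything except the side length $N$ below.

*Step 1: A stable rule.* Let $U=[-L/2,L/2]^d$. Take refining finite partitions of the red and blue spaces over $U$, with mesh tending to zero. Replace $k$ by its supremum on each product cell. By upper semi-continuity these costs decrease to $k$, and exchanging infima shows that the values of $F$ and $G^K$ decrease to their values for $k$. Fix a partition that increases $G_L^K$ by less than $\delta$. Raise the cell costs slightly, keeping this property, so that they and $K$ are rationally independent.

The discretized problem is a minimum-cost flow problem on the red cells, the blue cells and a root. Unmatched red mass flows to the root at cost $K$, and unmatched blue mass is supplied by the root at cost zero. Every simple cycle contains a red–blue edge, so its signed cost is non-zero.

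Consider optimal flows for two vectors of cell masses. Their difference decomposes into simple paths from sources to sinks and simple cycles, all agreeing in sign with the difference on each edge (Ahuja et al., 1993, Section 3.5). A cycle could be added to the first flow and subtracted from the second without losing feasibility. Its cost would then be zero, so no cycle occurs. In particular, the optimal flow is unique and Lipschitz in the cell masses.

If one unit is added to one cell, the paths join that cell to the root and have total weight one. Each uses exactly one edge at the root. Thus the vector of unmatched masses changes by one in $\ell^1$.

Spread the optimal flow proportionally within the cells to obtain a partial coupling $m$. Adding a point to a cell with $i\ge1$ points changes its normalized measure by at most $2/(i+1)$ in total variation norm. Hence **adding a point changes the unmatched measures by at most $3$ in total variation norm.**

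Finally, average this rule with its conjugate under $u\mapsto-u$. The model is invariant under this reflection, so the expected cost and the stability are preserved. We obtain
$$\mathbb E\int(u-v)\,dm=0,\qquad e+K\varepsilon\le G_L^K+\delta,\tag{A.1}$$
where $e=L^{-d}\mathbb E\int k\,dm$ and $\varepsilon=1-L^{-d}\mathbb E|m|$.

*Step 2: Sliding windows.* Restrict $\xi,\zeta$ to $V=[0,N]^d$, and let $V'=\{t:t+U\subset V\}$. Let $m_t$ be the rule applied in $t+U$, and put
$$\bar m=L^{-d}\int_{V'}m_t\,dt,\qquad\chi(u)=L^{-d}|V'\cap(u+U)|\le1.$$
Then $\bar m$ is a partial coupling with expected cost at most $eN^d$. From now on we drop the marks. The unmatched measures $\xi^\circ,\zeta^\circ$ have expected mass $\varepsilon N^d+O(N^{d-1})$. If $\Delta_t$ denotes the unmatched red measure minus the unmatched blue measure of $m_t$, then
$$\Delta:=\xi^\circ-\zeta^\circ=(1-\chi)(\xi-\zeta)+L^{-d}\int_{V'}\Delta_t\,dt.$$

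*Step 3: The unmatched mass.* Let $\lambda$ be the intensity of the Poisson points of both colours, and let $\partial_z$ denote the change caused by adding a point $z$. The Poincaré inequality for Poisson processes states that $\operatorname{Var}Z\le\int\mathbb E(\partial_zZ)^2d\lambda(z)$ for square integrable $Z$ (Last and Penrose, 2017, Theorem 18.7).

The variation measure $|\partial_z\Delta|$ has mass at most $3$. Hence, for a smooth function $\theta$ on $V$,
$$\Big(\int\theta\,d\partial_z\Delta\Big)^2\le3\int\theta^2\,d|\partial_z\Delta|.$$
By stationarity, $\int\mathbb E|\partial_z\Delta_t|\,d\lambda(z)$ is the translate by $t$ of a fixed measure of mass at most $6L^d$. Integrating over $t$ shows that $\int\mathbb E|\partial_z\Delta|\,d\lambda(z)\le(2+6)\,\mathrm{Leb}$. Therefore
$$\operatorname{Var}\int\theta\,d\Delta\le24\int_V\theta^2.\tag{A.2}$$
This bound does not depend on $L$ or $K$.

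For the mean, consider the vector measure
$$\jmath=\mathbb E\int\!\!\int_0^1(u-v)\,\delta_{v+r(u-v)}\,dr\,dm$$
on $U$, and set $\mathcal J=L^{-d}\,\mathbf 1_{V'}*\jmath$. Then
$$\mathbb E\int\theta\,d\Delta=-\mathbb E\int(\theta(u)-\theta(v))\,d\bar m=-\int_V\langle\nabla\theta,\mathcal J\rangle.\tag{A.3}$$
By (A.1), $\jmath(U)=0$. So $\mathcal J$ vanishes at distance greater than $L$ from $\partial V$. It is bounded independently of $N$, and hence $\int_V|\mathcal J|^2=O(N^{d-1})$.

Let $e_i$, $i\in\mathbb N_0^d$, be the orthonormal Neumann eigenfunctions of $V$, with eigenvalues $\lambda_i=\pi^2|i|^2/N^2$. Let $\mathcal S_\tau$ be the Neumann heat semigroup, and write $\|\sigma\|_{-1}^2=\sum_{i\ne0}\lambda_i^{-1}(\int e_i\,d\sigma)^2$. Apply (A.2) and (A.3) to each $e_i$, and use Bessel's inequality for the orthonormal fields $\nabla e_i/\sqrt{\lambda_i}$. This gives
$$\mathbb E\|\mathcal S_\tau\Delta\|_{-1}^2\le\int_V|\mathcal J|^2+24\sum_{i\ne0}\frac{\exp(-2\tau\lambda_i)}{\lambda_i}\le O(N^{d-1})+CN^d\tau^{1-d/2}.\tag{A.4}$$

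*Step 4: Completion.* Let $\tau\ge1$ and $0<\eta\le1$. Keep the coupling $(1-\eta)\bar m$. The remaining measures are
$$\sigma=(1-\eta)\xi^\circ+\eta\xi,\qquad\sigma'=(1-\eta)\zeta^\circ+\eta\zeta.$$
Any maximal partial coupling of these completes $(1-\eta)\bar m$ to a maximal one. We have $k\le\kappa|u-v|^2+1$, and the constant term contributes at most $(\varepsilon+\eta)N^d+O(N^{d-1})$ in expectation.

To bound the quadratic term, define
$$\tilde\sigma=(1-\eta)\mathcal S_\tau\xi^\circ+\eta|\xi|N^{-d}\,\mathrm{Leb}|_V,$$
and $\tilde\sigma'$ likewise. Reflected Brownian motion moves $\xi^\circ$ to $\mathcal S_\tau\xi^\circ$ at quadratic cost at most $2d\tau|\xi^\circ|$. By Lemma 2.2, applied conditionally on $|\xi|$, moving $\xi$ to the uniform measure of the same mass has expected cost at most $CN^d$. Thus
$$\mathbb EW_2^2(\sigma,\tilde\sigma)+\mathbb EW_2^2(\sigma',\tilde\sigma')\le C(\tau\varepsilon+\eta)N^d+O(N^{d-1}).\tag{A.5}$$

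Balance the masses by adding the same constant density to the lighter measure and to its smoothed version. On the event $\min(|\xi|,|\zeta|)\ge N^d/2$, both smoothed densities are at least $\eta/2$, and their difference is the mean-zero part of $(1-\eta)\mathcal S_\tau\Delta$.

Two densities of equal mass on $V$ that are at least $\eta/2$ have squared Wasserstein distance at most $2/\eta$ times the squared $\|\cdot\|_{-1}$ norm of their difference. This follows from the Benamou–Brenier formula along the linear interpolation (see Peyre, 2018). Glue this coupling to the two couplings in (A.5) and discard the added mass. The result is a maximal partial coupling of $\sigma$ and $\sigma'$, with quadratic cost at most three times the sum of the three costs.

The complementary event has exponentially small probability, and on it $F=O(N^{d+2})$. Combining (A.4) and (A.5), we find $C_0=C_0(d,\kappa)$ with
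$$\limsup_{N\to\infty}F_N\le e+C_0\big(\tau\varepsilon+\eta+\tau^{1-d/2}/\eta\big).$$
For $K\ge C_0$, choose $\tau=K/C_0$ and $\eta=\tau^{-(d-2)/4}$. By (A.1) and $\delta\to0$,
$$\limsup_{N\to\infty}F_N\le G_L^K+CK^{-(d-2)/4}\qquad\text{for every }L>0.$$
For $K<C_0$, this holds with a larger $C$ because $F_N$ is bounded.

Conversely, using an optimizer of $F$ in $G^K$ gives $G_L^K\le F_L+\sqrt2KL^{-d/2}$. Letting $L\to\infty$ and then $K\to\infty$ shows that $\limsup F_N\le\liminf F_L$. So $\beta$ exists, and the same two inequalities give (2.3). ∎
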